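# The Sharp Error Bound Exponent for Linear Optimal Control with Regular Mixed Constraints and Affine Terminal Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider time-invariant linear control systems of state dimension \(n\ge2\) with affine terminal constraints, possibly of complementarity type. Affine mixed control-state constraints with a continuous right-hand side confine the control to a state-dependent polytope. Suppose that these polytopes satisfy the linear independence condition along a feasible trajectory. We prove that, near this trajectory, the \(L^1\)-distance of an admissible control to the feasible set is at most a constant times the terminal residual to the power \(1/N\), where \(N=n\,(n-2)!\). Neither controllability nor a terminal constraint qualification is needed, and the exponent is the best possible in every dimension. For tracking objectives with a bounded desired control, we deduce approximate M-stationarity conditions and convergence rates for global minimizers of Scholtes's relaxation, both of optimal worst-case order. If linear independence is weakened to the Mangasarian–Fromovitz condition, every Hölder estimate can fail, even for constant constraint data.

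**Keywords** Error Bound · Mixed Control-State Constraints · Complementarity Constraints · Facial Reduction · M-Stationarity · Scholtes's Relaxation

**Mathematics Subject Classification (2020)** 49K15 · 49K40 · 90C31 · 90C33

## 1 Introduction

The subject of this paper is the optimal control problem with terminal complementarity constraints

\[
\begin{aligned}
f(x(T))+\tfrac12\|x-x_d\|_2^2+\tfrac\sigma2\|u-u_d\|_2^2&\to\min_{x,u}\\
\dot x=Ax+Bu\ \text{ a.e. on }(0,T),\qquad x(0)&=0,\\
Cx(t)+Du(t)&\le\gamma(t)\quad\text{a.e. on }(0,T),\\
g(x(T))\le0,\quad G(x(T))\ge0,\quad H(x(T))&\ge0,\\
G(x(T))\cdot H(x(T))&=0.
\end{aligned}\tag{OCTCC}
\]

The following assumption is in force throughout.

**Assumption 1.1** We have \(n\ge2\), \(A\in\mathbb R^{n\times n}\), \(B\in\mathbb R^{n\times m}\), \(C\in\mathbb R^{q\times n}\), \(D\in\mathbb R^{q\times m}\), and \(\sigma,T>0\). The function \(\gamma:[0,T]\to\mathbb R^q\) is continuous. The inequality \(Dv\le0\) implies \(v=0\), so the sets
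\[
U(t,z):=\{v\in\mathbb R^m\mid Cz+Dv\le\gamma(t)\}
\]
are bounded. The function \(f\) is continuously differentiable, the maps \(g,G,H\) are affine, \(x_d\in L^2(0,T)^n\), and \(u_d\in L^\infty(0,T)^m\).

A control is *admissible* if it satisfies the mixed constraints together with its state. It is *feasible* if the terminal constraints hold as well.

**Definition 1.1** An admissible control \(\bar u\) with state \(\bar x\) is *regular* if, for every \(t\in[0,T]\) and at every point of \(U(t,\bar x(t))\), the rows of \(D\) belonging to active constraints are linearly independent.

This classical condition involves neither the terminal constraints nor the controllability of the system. It holds, for example, for state-dependent lower and upper bounds on the inputs, as long as the two bounds do not meet.

Benita and Mehlitz introduced (OCTCC) in [1], motivated by multi-agent control and bilevel optimal control. They proved stationarity of local minimizers and a convergence theorem for the relaxation scheme of Scholtes [17]. See [2] for the numerical treatment and [11] for a stochastic variant. These results of [1] require that \(D\) have full row rank and that the system remain controllable when *all* mixed constraints are imposed as equations. This is so even for affine terminal data [1, Theorem 7.4].

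In finite dimensions, affine data need no such hypothesis. The reason is Hoffman's error bound [9], which bounds the distance to a polyhedron by a multiple of the residual. We determine what takes the place of that bound for (OCTCC). Put
\[
N:=n\,(n-2)!,
\]
so that \(N=2,3,8,30,144\) for \(n=2,\dots,6\). Under Assumption 1.1, we prove the following.

1. Near a regular feasible control, the \(L^1\)-distance of an admissible control to the feasible set is \(O(\text{residual}^{1/N})\) (Theorem 4.1 and Corollary 4.1).
2. For every \(n\ge2\), the exponent \(1/N\) is attained by a system with constant \(\gamma\) in which all admissible controls are regular (Theorem 5.1).
3. A regular local minimizer satisfies the M-stationarity system up to an error \(\varepsilon\) in the complementary slackness condition of the mixed constraints, with terminal multipliers of size \(O(\varepsilon^{1-N})\) (Theorem 6.1).
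4. If the global minimizers are regular, Scholtes's relaxation with parameter \(\alpha\) has optimal value error \(O(\alpha^{1/(2N)})\). For convex \(f\), its global minimizers have \(L^2\)-error \(O(\alpha^{1/(4N)})\) (Theorem 7.1). The orders in items 3 and 4 are attained.
5. If the active rows of \(D\) are only positively linearly independent, there may be no Hölder error bound at all, even for \(n=5\) and constant \(\gamma\) (Theorem 8.1).

Nonlinear terminal constraints, which [1] also allows, are not treated here.

Let us compare these results with earlier work. For pure control constraints, Dolgopolik [5] obtains linear error bounds and exact penalties when the target lies in the relative interior of the reachable set. Wachsmuth [19] studies the corresponding Slater condition and the loss of multipliers in its absence. Hölder estimates for the optimality systems of bang-bang problems are due to Quincampoix and Veliov [14], Preininger, Scarinci and Veliov [13], and Domínguez Corella and Veliov [6]. There, the control polytope is fixed, and the switching functions are assumed to have zeros of finite order, which excludes singular arcs. Our results allow abnormal endpoints, singular arcs, and state-dependent polytopes.

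The proof uses facial reduction, which is due to Borwein and Wolkowicz [3]. The idea of multiplying Hölder losses along a chain of faces, and of testing sharpness by a cascade, comes from Sturm's work on matrix inequalities [18]; see also [10]. In our setting, the faces are generated by a piecewise linear adjoint equation. Its solutions switch only finitely often, by a theorem of Çamlıbel, Pang and Shen [4]. The value of \(N\) results from a dimension count for adjoint arcs, and from a construction in which one adjoint arc switches the system matrix seen by all the others.

Section 2 collects notation and known tools. Section 3 describes regular mixed constraints. We prove the error bound in Section 4 and its sharpness in Section 5. Sections 6 and 7 treat optimality conditions and Scholtes's scheme. Section 8 contains two counterexamples.

## 2 Notation and preliminaries

### 2.1 Basic notation

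We write \(|\cdot|\) for the Euclidean norm, \(\|\cdot\|_k\) for the \(L^k\)-norm, and \(\operatorname{dist}_k\) for the associated distance. The componentwise positive part of \(z\) is \(z_+\). An index set used as a subscript selects rows. The letter \(c\) denotes positive constants which may change from line to line. They may depend on the data and the reference control, but not on the variable control or on small parameters.

For a control \(u\), let \(x_u\) be its state, \(\Phi(u)\) its objective value, and
\[
s_u:=\gamma-Cx_u-Du
\]
its slack. For a reference control \(\bar u\), we write \(\bar x\) and \(\bar s\).

The set \(\mathcal U\) of admissible controls is convex. Assumption 1.1 gives \(|u(t)|\le c(1+|x_u(t)|)\) on \(\mathcal U\). By Gronwall's lemma, \(\mathcal U\) is bounded in \(L^\infty\), and it is therefore weakly compact in \(L^2\). Weak convergence of controls implies uniform convergence of states. The functional \(\Phi\) is weakly sequentially lower semicontinuous. On \(\mathcal U\), it is Lipschitz continuous for the \(L^1\)-norm, and its derivatives are represented by bounded functions.

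### 2.2 Auxiliary results

We use three published results.

* **Hoffman's bound** [9]. If \(\Omega=\{z\mid Pz\le b\}\) is nonempty, then \(\operatorname{dist}(z,\Omega)\le c|(Pz-b)_+|\) for all \(z\).
* **Polyhedral separation** [16, Theorem 20.2]. Let \(\Omega\) be a nonempty polyhedron which misses the relative interior of a nonempty convex set \(R\subseteq\mathbb R^n\). Then some hyperplane separates \(\Omega\) and \(R\) and does not contain \(R\).
* **Harder's lemma** [8, Lemma 3.2]. Let \(I^{00}\) be a finite index set. For each \(\beta\subseteq I^{00}\), let \((\mu^\beta,\nu^\beta)\) satisfy \(\nu_i^\beta\ge0\) for \(i\in\beta\) and \(\mu_i^\beta\ge0\) for \(i\in I^{00}\setminus\beta\). Then some convex combination \((\mu,\nu)\) of these points satisfies
\[
\forall i\in I^{00}:\quad \mu_i\nu_i=0\ \lor\ (\mu_i>0\land\nu_i>0).\tag{1}
\]

The next lemma is the non-Zeno theorem of [4]. Since our cones need not form a subdivision, Appendix A gives a proof of this version.

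**Lemma 2.1** *Let finitely many closed polyhedral cones cover \(\mathbb R^n\), and let \(\Psi:\mathbb R^n\to\mathbb R^n\) be linear on each of them. For every solution of \(\dot p=\Psi(p)\) on a compact interval, there is a finite partition into subintervals on each of which \(p\) stays in one cone.*

We also need a standard estimate from bang-bang control, compare [6, Lemma 1].

**Lemma 2.2** *Let \(h\ge0\) be real analytic on a compact interval, with all zeros of order at most \(k-1\), where \(k\ge1\). For every \(L>0\), there is \(c\) such that \((\int s)^k\le c\int hs\) for all measurable \(s\) with \(0\le s\le L\).*

*Proof* The claim is clear if \(h\) has no zero. Otherwise, its zero set \(Z\) is finite and \(h(t)\ge c\operatorname{dist}(t,Z)^{k-1}\). Put \(a:=\int s\). At most half of this mass lies within distance \(a/(4L\,\#Z)\) of \(Z\). The rest contributes at least \(ca^k\) to \(\int hs\). ∎

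## 3 On the structure of regular mixed constraints

Fix a regular control \(\bar u\). Call \(J\subseteq\{1,\dots,q\}\) a *basis* if \(D_J\) is square and invertible. For a basis \(J\), put
\[
u^J(t,z):=D_J^{-1}(\gamma_J(t)-C_Jz),\qquad s^J(t,z):=\gamma(t)-Cz-Du^J(t,z).
\]

**Lemma 3.1** *There are \(\eta,c_0,c_1>0\) and a nonempty family \(\mathcal B\) of bases such that, on the tube \(\mathcal T:=\{(t,z)\mid|z-\bar x(t)|\le\eta\}\),*
\[
U(t,z)=\operatorname{conv}\{u^J(t,z)\mid J\in\mathcal B\},\qquad
c_0\le s_i^J(t,z)\le c_1\quad(J\in\mathcal B,\ i\notin J).\tag{2}
\]

*Proof* For each basis \(J\), the continuous function \(\min_{i\notin J}s_i^J\) has no zero on the graph of \(\bar x\). Indeed, a zero would give a point of \(U(t,\bar x(t))\) with more than \(m\) active constraints. Hence, on a thin tube, this function has constant sign and is bounded away from zero. Let \(\mathcal B\) consist of the bases with positive sign. The corresponding points \(u^J(t,z)\) are exactly the vertices of the bounded polyhedron \(U(t,z)\). The family is nonempty because \(\bar u\) is admissible. ∎

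A *weight* is a measurable map \(\theta=(\theta_J)_{J\in\mathcal B}\) from \([0,T]\) to the unit simplex. It determines a state \(x^\theta\) and a control \(u^\theta\) through the affine feedback
\[
u^\theta(t)=\sum_{J\in\mathcal B}\theta_J(t)\,u^J(t,x^\theta(t)).
\]
Gronwall's lemma gives
\[
\|x^\theta-x^{\theta'}\|_\infty+\|u^\theta-u^{\theta'}\|_1\le c\|\theta-\theta'\|_1.\tag{3}
\]
The slack of \(u^\theta\) is \(\sum_J\theta_Js^J(\cdot,x^\theta)\). Thus, \(u^\theta\) is admissible if its state stays in \(\mathcal T\). Conversely, by (2) and measurable selection, every admissible control whose state stays in \(\mathcal T\) is generated by a weight.

**Lemma 3.2** *Let \(I\) be a subset of a member of \(\mathcal B\). For every \(y\in\mathbb R^m\), there is exactly one \(\varrho=\varrho^I(y)\in\mathbb R^q\) such that*
\[
y+D^\top\varrho=0,\qquad\varrho_i\ge0\ \ (i\notin I),\qquad I\cup\operatorname{supp}\varrho\subseteq J\ \text{ for some }J\in\mathcal B.
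\]
*The map \(\varrho^I\) is Lipschitz continuous. It is linear on each of the cones*
\[
\{y\mid(-D_J^{-\top}y)_i\ge0\text{ for }i\in J\setminus I\},\qquad I\subseteq J\in\mathcal B,\tag{4}
\]
*and these cones cover \(\mathbb R^m\).*

*Proof* Minimize \(y\cdot v\) over the face of \(U(0,0)\) on which the constraints in \(I\) are active. The Lagrange multiplier at an optimal vertex \(v^*\) has the required properties.

Now let \(\varrho\) be any vector with these properties, and let \(J\) be an associated basis. On the face, \(y\cdot v\) differs by a constant from \(\varrho\cdot(\gamma(0)-Dv)\). The latter is nonnegative and vanishes at \(u^J(0,0)\), so it vanishes at \(v^*\). Hence, \(\varrho\) is supported on the constraints active at \(v^*\), and linear independence gives uniqueness.

It follows that the cones (4) cover \(\mathbb R^m\), and that on each of them \(\varrho^I(y)\) equals \(-D_J^{-\top}y\), extended by zero. Restriction to line segments shows Lipschitz continuity. ∎

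Let \(I(\cdot)\) be a piecewise constant map, with finitely many pieces, from \([0,T]\) to the subsets of \(\{1,\dots,q\}\). We ignore its values at the break points and define
\[
S_I(u):=\int_0^T\sum_{i\in I(t)}s_{u,i}(t)\,dt,\qquad
\mathcal U_I:=\{u\in\mathcal U\mid S_I(u)=0\}.
\]
We call \(I\) a *pattern* if \(\bar u\in\mathcal U_I\). By (2), a weight generating \(\bar u\) is then carried by bases containing \(I(t)\). In particular, \(\varrho^{I(t)}\) is defined.

**Lemma 3.3** *For every pattern \(I\), there is \(c\) such that \(\operatorname{dist}_1(u,\mathcal U_I)\le cS_I(u)\) for all \(u\in\mathcal U\) with \(\|x_u-\bar x\|_\infty\le\eta/2\).*

*Proof* Since \(\mathcal U\) is bounded, we may assume that \(S_I(u)\) is small. Write \(u=u^\theta\). By (2), the total weight of the bases not containing \(I(t)\) is at most \(c_0^{-1}\sum_{i\in I(t)}s_{u,i}(t)\). Move this weight to a basis in \(\mathcal B\) containing \(I(t)\). The new weight \(\theta'\) satisfies \(\|\theta'-\theta\|_1\le cS_I(u)\). By (3), its state stays in \(\mathcal T\), so \(u^{\theta'}\in\mathcal U_I\), and \(\|u^{\theta'}-u\|_1\le cS_I(u)\). ∎

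**Lemma 3.4** *Let \(I\) be a pattern, \(y\in L^\infty(0,T)^m\), \(\rho(t):=\varrho^{I(t)}(y(t))\), and \(\varepsilon\ge0\). Suppose that*
\[
\int_0^T\rho\cdot(s_u-\bar s)\,dt\ge-\varepsilon\qquad\text{for all }u\in\mathcal U_I.
\]
*Then \(0\le\int_0^T\rho\cdot\bar s\,dt\le c\varepsilon\), where \(c\) does not depend on \(y\) or \(\varepsilon\).*

*Proof* Choose a measurable \(J(t)\in\mathcal B\) containing \(I(t)\cup\operatorname{supp}\rho(t)\). Divide \([0,T]\) into consecutive intervals \(E_1,\dots,E_L\) of equal length, and put \(a_l:=\int_{E_l}\rho\cdot\bar s\,dt\ge0\).

Take a weight generating \(\bar u\), and replace it on \(E_l\) by the unit weight at \(J(t)\). By (3), we can fix \(L\), independently of \(y\), so that the resulting state stays in \(\mathcal T\). The resulting control \(u\) then belongs to \(\mathcal U_I\).

Before \(E_l\), it equals \(\bar u\). On \(E_l\), we have \(\rho\cdot s_u=0\). After \(E_l\), the two weights agree, so (2) gives \(s_u\le(c_1/c_0)\bar s\). Both slacks vanish on \(I(t)\), and the other components of \(\rho\) are nonnegative. The hypothesis therefore yields
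\[
a_l\le\varepsilon+\frac{c_1}{c_0}\sum_{l'>l}a_{l'}.
\]
Backward induction on \(l\) proves the claim. ∎

## 4 Error bounds for (OCTCC)

### 4.1 Some preparations

We keep the regular control \(\bar u\) fixed. An *adjoint pair* consists of a Lipschitz function \(p\) and a bounded measurable function \(\rho\) with
\[
-\dot p=A^\top p+C^\top\rho,\qquad B^\top p+D^\top\rho=0\qquad\text{a.e.}\tag{5}
\]
Differentiating \(p\cdot(x_u-\bar x)\), we obtain for every control \(u\)
\[
p(T)\cdot(x_u(T)-\bar x(T))=\int_0^T\rho\cdot(s_u-\bar s)\,dt.\tag{6}
\]

For a pattern \(I\), let \(W_I\) be the vector space of adjoint pairs with \(\operatorname{supp}\rho(t)\subseteq I(t)\) a.e. The rows of \(D_{I(t)}\) are independent, so such pairs satisfy \(|\rho|+|\dot p|\le c|p|\). Hence, for every \(t\), the evaluation \((p,\rho)\mapsto p(t)\) is injective on \(W_I\). In particular,
\[
w(I):=\dim W_I\le n.
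\]

Given \(\xi\in\mathbb R^n\), Lemma 3.2 shows that
\[
-\dot p=A^\top p+C^\top\rho,\qquad\rho(t)=\varrho^{I(t)}(B^\top p(t)),\qquad p(T)=\xi\tag{7}
\]
has a unique solution. We call it the adjoint pair *generated* by \((I,\xi)\).

Apply Lemma 2.1 on each piece of \(I\), using the preimages of the cones (4) under \(B^\top\). We obtain a finite partition of \([0,T]\) with the following property. On each of its intervals, \(I\) is constant, and there is a basis \(J\in\mathcal B\) containing \(I\cup\operatorname{supp}\rho\). Consequently,
\[
\rho_J=-D_J^{-\top}B^\top p,\qquad\dot p=M_Jp,\qquad M_J:=-A^\top+C_J^\top D_J^{-\top}B^\top\tag{8}
\]
on that interval. Define \(I'\) by adding to \(I\), on each interval, all indices \(i\) for which \(\rho_i\) does not vanish identically there.

**Proposition 4.1** *Let \(I\) be a pattern, and suppose that*
\[
e(u):=\xi\cdot(x_u(T)-\bar x(T))
\]
*is nonnegative on \(\mathcal U_I\). Let \((p,\rho)\) be generated by \((I,\xi)\). Then the following assertions hold.*

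1. *The map \(I'\) is a pattern, \(W_I\subseteq W_{I'}\), and \((p,\rho)\in W_{I'}\). If \(e\) does not vanish identically on \(\mathcal U_I\), then \(w(I')>w(I)\).*
2. *For every integer \(k\ge\max\{1,n-w(I)\}\) and all \(u\in\mathcal U\),*
\[
\int_0^T\sum_{i\notin I(t)}\rho_is_{u,i}\,dt\le e(u)+cS_I(u),\tag{9}
\]
\[
S_{I'}(u)\le c\big(e(u)_++S_I(u)\big)^{1/k}.\tag{10}
\]
3. *If \(I\equiv\emptyset\) and \(\xi\ne0\), then \((\dot p,\dot\rho)\in W_{I'}\). In this case, \(w(I')\ge2\), or (10) holds with \(k=1\).*

*Proof* By (6) and Lemma 3.4 with \(\varepsilon=0\), we have \(\int\rho\cdot\bar s\,dt=0\). On each interval of the partition, the components \(\rho_i\) with \(i\in I'\setminus I\) are analytic, nonnegative, and not identically zero. Thus, \(\bar s_i=0\) a.e. there, and \(I'\) is a pattern. The inclusions in assertion 1 hold by construction. If \((p,\rho)\in W_I\), then (6) shows that \(e\) vanishes on \(\mathcal U_I\). This proves assertion 1.

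Identity (6) now reads \(e(u)=\int\rho\cdot s_u\,dt\), which gives (9). To prove (10), fix an interval of the partition, its basis \(J\), and an index \(i\in I'\setminus I\). By (8), \(\rho_i=a\cdot p\) for a constant vector \(a\). Consider the \(M_J\)-invariant subspace
\[
O:=\{z\in\mathbb R^n\mid a\cdot \exp(tM_J)z=0\text{ for all }t\}.
\]
Every \((\tilde p,\tilde\rho)\in W_I\) has its multiplier supported in \(I\subseteq J\) on this interval. It therefore satisfies (8) with the same basis, and \(a\cdot\tilde p=\tilde\rho_i=0\). Hence, \(\tilde p(t)\in O\) there. Injectivity of evaluation gives \(\dim O\ge w(I)\).

By the Cayley–Hamilton theorem on \(\mathbb R^n/O\), the nonzero function \(\rho_i\) solves a scalar linear differential equation with constant coefficients of order at most \(n-w(I)\). Its zeros, including those at the ends of the interval, thus have order at most \(k-1\). Lemma 2.2 and (9) give
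\[
S_{I'}(u)-S_I(u)\le c\big(e(u)_++S_I(u)\big)^{1/k}.
\]
Since \(S_I\) is bounded on \(\mathcal U\), this proves (10).

Finally, let \(I\equiv\emptyset\). Then \(\rho=\varrho^\emptyset(B^\top p)\) is Lipschitz continuous on all of \([0,T]\), and so is \(\dot p\). Differentiating (5) shows that \((\dot p,\dot\rho)\) is an adjoint pair, and its multiplier is supported in \(I'\). If \(w(I')<2\), this pair equals \(\kappa(p,\rho)\) for some \(\kappa\in\mathbb R\). Then \(\rho(t)=\exp(\kappa t)\rho(0)\), so the nonzero components of \(\rho\) have no zeros, and Lemma 2.2 applies with \(k=1\). ∎

### 4.2 The main estimate

For a polyhedron \(\Omega=\{z\in\mathbb R^n\mid Pz\le b\}\), put
\[
\mathcal F_\Omega:=\{u\in\mathcal U\mid x_u(T)\in\Omega\},\qquad r(u):=|(Px_u(T)-b)_+|.
\]

**Theorem 4.1** *Let \(\bar u\in\mathcal F_\Omega\) be regular. Then there are \(c,\delta>0\) such that*
\[
\operatorname{dist}_1(u,\mathcal F_\Omega)\le c\,r(u)^{1/N},\qquad N=n\,(n-2)!,\tag{11}
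\]
*for all \(u\in\mathcal U\) with \(\|x_u-\bar x\|_\infty\le\delta\). If every element of \(\mathcal F_\Omega\) is regular, then (11) holds on all of \(\mathcal U\).*

*Proof* *Step 1: Reduction.* Starting from \(I_0\equiv\emptyset\), we construct patterns \(I_j\) and positive integers \(k_j\) such that
\[
S_{I_j}(u)\le c\,r(u)^{1/(k_1\cdots k_j)}\qquad\text{for all }u\in\mathcal U.\tag{12}
\]
Given \(I_j\), consider the convex set \(R_j:=\{x_u(T)\mid u\in\mathcal U_{I_j}\}\). We stop if its relative interior meets \(\Omega\).

Otherwise, we use polyhedral separation. Since \(\bar x(T)\in R_j\cap\Omega\), there is \(\xi\) such that \(\xi\cdot(z-\bar x(T))\) is nonpositive on \(\Omega\), nonnegative on \(R_j\), and not identically zero on \(R_j\). Hoffman's bound gives \(e(u)_+\le c\,r(u)\).

Apply Proposition 4.1 and set \(I_{j+1}:=I_j'\). Then \(w(I_j)<w(I_{j+1})\le n\). Since \(r\) is bounded on \(\mathcal U\), estimate (10) yields (12) for \(j+1\) with \(k_{j+1}:=n-w(I_j)\). If \(j=0\) and \(w(I_1)=1\), we take \(k_1:=1\) instead, as assertion 3 permits. The construction stops after at most \(n\) steps.

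*Step 2: The product of the exponents.* The integers \(k_2,k_3,\dots\) are strictly decreasing. If \(w(I_1)\ge2\), then \(k_1\le n\) and \(k_2\le n-2\), so the product of all \(k_j\) is at most \(n(n-2)!\). If \(w(I_1)=1\), the product is at most \((n-1)!\le N\). The final pattern \(I\) therefore satisfies
\[
S_I(u)\le c\,r(u)^{1/N}\qquad\text{for all }u\in\mathcal U.\tag{13}
\]
This is also true if no reduction step was needed.

*Step 3: A linear bound on the final face.* We use a convexity argument going back to Robinson [15]. Let \(R\) be the final endpoint set. Choose \(z_0\in\Omega\cap R\) and \(\kappa>0\) such that \(R\) contains the closed \(\kappa\)-ball around \(z_0\) in its affine hull \(\operatorname{aff}R\).

Let \(v\in\mathcal U_I\) and \(z:=x_v(T)\notin\Omega\). Hoffman's bound for \(\Omega\cap\operatorname{aff}R\) provides a point \(z'\) of this polyhedron with \(d:=|z'-z|\le c\,r(v)\). Some \(v'\in\mathcal U_I\) has the endpoint \(z_0+\kappa(z'-z)/d\). For \(\vartheta:=d/(\kappa+d)\), the control \((1-\vartheta)v+\vartheta v'\) has the endpoint \((1-\vartheta)z'+\vartheta z_0\in\Omega\). Hence,
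\[
\operatorname{dist}_1(v,\mathcal F_\Omega)\le c\,r(v)\qquad\text{for all }v\in\mathcal U_I.\tag{14}
\]

*Step 4: Conclusion.* Put \(\delta:=\eta/2\). For \(u\) as in the theorem, Lemma 3.3 and (13) give \(v\in\mathcal U_I\) with \(\|v-u\|_1\le c\,r(u)^{1/N}\). Then \(r(v)\le c\,r(u)^{1/N}\), and (14) proves (11).

For the last assertion, note that the admissible states form a compact set in the uniform norm. Finitely many of the open neighborhoods just obtained cover the states of \(\mathcal F_\Omega\). Outside their union, \(r\) is bounded away from zero, and (11) follows from the boundedness of \(\mathcal U\). ∎

Let \(\mathcal F\) be the feasible set of (OCTCC). With the componentwise minimum, define
\[
\operatorname{res}(u):=|g(x_u(T))_+|+|\min\{G(x_u(T)),H(x_u(T))\}|.
\]
A *branch* is a polyhedron obtained by imposing \(g\le0\) and, for each \(i\), either \(G_i=0\le H_i\) or \(H_i=0\le G_i\).

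**Corollary 4.1** *Let \(\bar u\in\mathcal F\) be regular. Then there are \(c,\delta>0\) such that*
\[
\operatorname{dist}_1(u,\mathcal F)\le c\operatorname{res}(u)^{1/N}
\]
*for all \(u\in\mathcal U\) with \(\|x_u-\bar x\|_\infty\le\delta\).*

*Proof* Given \(u\), choose the branch \(\Omega\) which sets the smaller of \(G_i(x_u(T))\) and \(H_i(x_u(T))\) to zero for each \(i\). Then \(r(u)\le c\operatorname{res}(u)\) and \(\mathcal F_\Omega\subseteq\mathcal F\). If \(\bar x(T)\in\Omega\), apply Theorem 4.1. Otherwise, \(r(u)\) is bounded away from zero for small \(\delta\), and the estimate is trivial. There are only finitely many branches. ∎

*Remark 4.1* The factorial growth comes from the state dependence of the constraints. If \(C=0\), all piecewise derivatives of a generated pair are adjoint pairs. A zero of order \(k-1\) of a new multiplier component then raises \(w\) by at least \(k\). The factors \(k_j\) can thus be chosen with sum at most \(n\), and their product grows at most exponentially.

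*Remark 4.2* In [1], the matrix \(D\) has full row rank, so the control sets are unbounded. Let the columns of \(Y\) form a basis of \(\ker D\), and add the componentwise bounds \(s_u\le L\) and \(-L\le Y^\top u\le L\) with \(L>0\). The control sets become bounded, and every admissible control is regular. For continuous \(\gamma\), the error bound therefore applies to \(L^\infty\)-bounded sets of controls in that setting, without the controllability condition of [1], provided a bounded feasible control exists.

## 5 Sharpness of the exponent

**Theorem 5.1** *For every \(n\ge2\), there are constraint data satisfying Assumption 1.1 with constant \(\gamma\), a polyhedron \(\Omega\), and a control \(\bar u\in\mathcal F_\Omega\) with the following properties. All admissible controls are regular. For all small \(\tau>0\), there are controls \(u^\tau\in\mathcal U\) with*
\[
\|u^\tau-\bar u\|_1\le c\tau,\qquad\operatorname{dist}_1(u^\tau,\mathcal F_\Omega)\ge\tau,\qquad r(u^\tau)\le c\tau^N.
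\]
*In particular, (11) fails near \(\bar u\) for every exponent larger than \(1/N\).*

*Proof* We first design a linear system with a piecewise constant matrix. We then realize its switches by time-invariant mixed constraints.

*Step 1: A switched adjoint system.* Let \(n\ge3\), let \(e_1,\dots,e_n\) be the standard basis, and put
\[
\mathcal K:=\{2,\dots,n-2\}\cup\{n\},\qquad k_0:=\min\mathcal K.
\]
The product of the elements of \(\mathcal K\) is \(N\). Set \(k^-:=k-1\) for \(k<n\), and \(n^-:=n-2\). For \(k>k_0\), the number \(k^-\) is the predecessor of \(k\) in \(\mathcal K\). For \(k\in\mathcal K\), define a nilpotent matrix \(Z_k\) by
\[
Z_ke_n=e_{n-1},\qquad Z_ke_{k^-+1}=-e_1,\qquad Z_ke_i=e_{i+1}\quad(1\le i<k^-),
\]
with all other basis vectors mapped to zero.

Divide \([0,T]\), where \(T\le1\), into equal intervals \(E_k\), \(k\in\mathcal K\), arranged in increasing order of \(k\). Let \(t_k\) be the left end of \(E_k\), so that \(t_{k_0}=0\). Let \(Q\) be the continuous solution of
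\[
\dot Q=QZ_k\ \text{ on }E_k,\qquad Q(0)=\mathrm{Id}.
\]
On \(E_k\), the matrix \(M_k:=QZ_kQ^{-1}\) is constant, and the columns \(p_j:=Qe_j\) are polynomials solving \(\dot p_j=M_kp_j\). Moreover, \(\dot p_n=p_{n-1}\) on all of \([0,T]\).

Put \(b_k:=-Q(t_k)^{-\top}e_{k^-}\). For \(j\in\mathcal K\) and \(t_k+t\in E_k\), we have \(b_k\cdot p_j(t_k+t)=-e_{k^-}\cdot\exp(tZ_k)e_j\). This gives
\[
b_k\cdot p_j(t_k+t)=
\begin{cases}
0,&j>k,\\
t^{k-1}/(k-1)!,&j=k,\\
-t^{k^--j}/(k^--j)!,&j<k.
\end{cases}\tag{15}
\]
For \(n=2\), take \(\mathcal K=\{2\}\), \(Z_2e_2=e_1\), \(Z_2e_1=0\), and \(b_2=e_1\). Then (15) holds as well, and the rest of the proof applies unchanged.

*Step 2: Realization of the switches.* Let \(k>k_0\). Both \(M_k\) and \(M_{k^-}\) map \(p_n(t_k)\) to \(p_{n-1}(t_k)\). Hence, the range of \((M_{k^-}-M_k)^\top\) is orthogonal to \(p_n(t_k)\). The vectors
\[
b_{k,i}:=Q(t_k)^{-\top}(e_i+e_{n-1}),\qquad i=1,\dots,n-1,
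\]
form a basis of \(p_n(t_k)^\perp\). We can therefore write
\[
(M_{k^-}-M_k)^\top=\sum_{i=1}^{n-1}b_{k,i}c_{k,i}^\top.\tag{16}
\]
All these matrices and vectors are bounded independently of \(T\le1\). We have \(b_{k,i}\cdot p_n(t_k)=0\) and \(b_{k,i}\cdot\dot p_n(t)\ge1-cT\). For small \(T\), it follows that
\[
\operatorname{sign}(b_{k,i}\cdot p_n(t))=\operatorname{sign}(t-t_k)\qquad\text{on }[0,T].\tag{17}
\]

Consider the time-invariant system, with control components \(u_{k,i}\) and \(v_k\),
\[
\begin{gathered}
\dot x=-M_{k_0}^\top x+\sum_{k>k_0}\sum_{i=1}^{n-1}b_{k,i}u_{k,i}+\sum_{k\in\mathcal K}b_kv_k,\qquad x(0)=0,\\
c_{k,i}\cdot x-1\le u_{k,i}\le0,\qquad0\le v_k\le1.
\end{gathered}
\]
Every solution with \(|u_{k,i}|\le1+|c_{k,i}\cdot x|\) and \(|v_k|\le1\) satisfies \(\|x\|_\infty\le cT\). Fix \(T\) so small that (17) holds and \(|c_{k,i}\cdot x|\le1/2\) for all such solutions. The bounds then never meet, so every admissible control is regular.

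*Step 3: The reference control.* We use the feedback
\[
u_{k,i}=0\ \text{ for }t<t_k,\qquad u_{k,i}=c_{k,i}\cdot x-1\ \text{ for }t>t_k.\tag{18}
\]
By (16), the resulting system matrix on \(E_k\) is \(-M_k^\top\).

To define \(\bar v_k(t)\), list the numbers \(b_k\cdot p_j(t)\) in decreasing order of \(j\in\mathcal K\). Put \(\bar v_k(t):=1\) if the first nonzero entry is negative, and \(\bar v_k(t):=0\) in all other cases. Together with (18), this defines \(\bar u\in\mathcal U\). By (15), \(\bar v_k=0\) a.e. on \(E_k\). Let
\[
\Omega:=\{z\mid p_j(T)\cdot(z-\bar x(T))\le0\text{ for all }j\in\mathcal K\}.
\]

We claim that
\[
\int_{E_{k_0}}t^{k_0-1}v_{k_0}(t)\,dt\le c\,r(u)^{k_0/N}\qquad\text{for all }u\in\mathcal U.\tag{19}
\]
To prove this, apply Proposition 4.1 successively to \(\xi=p_j(T)\), in decreasing order of \(j\in\mathcal K\), starting from the empty pattern.

For the present constraints, \(\varrho^I(y)\) is explicit. If one bound of an input belongs to \(I\), the multiplier of that input is placed on this bound. Otherwise, it is placed on the lower bound if the corresponding component of \(y\) is positive, and on the upper bound if it is negative.

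By (17), the multipliers which \(p_n\) assigns to the inputs \(u_{k,i}\) lie on the bounds used in (18). By (16), \(p_n\) therefore solves (7) in the first step. These bounds belong to all subsequent patterns. In each later step, (7) thus reduces to \(\dot p=M_kp\) on \(E_k\), and the generated arc is \(p_j\). The definition of \(\bar v_k\) gives \(\rho\cdot\bar s=0\) in every step. By (6), the hypothesis of Proposition 4.1 is satisfied.

Before the step with index \(j<n\), the space \(W_I\) contains pairs with the arcs \(p_n\), \(\dot p_n=p_{n-1}\), and \(p_l\) for \(j<l\le n-2\). Hence, \(w(I)\ge n-j\), and (10) holds with \(k=j\). In the first step, it holds with \(k=n\). Before the last step, we consequently have \(S_I(u)\le c\,r(u)^{k_0/N}\). By (15), neither bound of \(v_{k_0}\) has entered the pattern on \(E_{k_0}\) at that stage. Now (9) and (15) give (19).

In particular, every element of \(\mathcal F_\Omega\) has \(v_{k_0}=0\) a.e. on \(E_{k_0}\).

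*Step 4: The perturbation.* Put \(\tau_{k_0}:=\tau\) and
\[
\tau_k:=\frac{(\tau_{k^-})^{k^-}}{(k^-)!}\qquad(k>k_0).
\]
Define \(u^\tau\) by keeping the feedback (18) and raising each \(\bar v_k\) from \(0\) to \(1\) on \([t_k,t_k+\tau_k]\). This control is admissible, and \(\|x_{u^\tau}-\bar x\|_\infty=O(\tau)\). Since \(\tau_k=O(\tau^2)\) for \(k>k_0\),
\[
\|u^\tau-\bar u\|_1=O(\tau),\qquad\|u^\tau-\bar u\|_2^2=\tau+O(\tau^2).\tag{20}
\]
By Step 3, its distance to \(\mathcal F_\Omega\) is at least \(\tau\). Finally,
\[
p_j(T)\cdot(x_{u^\tau}(T)-\bar x(T))=\sum_{k\in\mathcal K}\int_{t_k}^{t_k+\tau_k}b_k\cdot p_j\,dt.
\]
Let \(j<n\). By (15), the terms with \(k<j\) vanish, and the term with \(k=j\) equals \(\tau_j^j/j!\). The term with \(k^-=j\) equals \(-\tau_k\) and cancels it. The remaining terms are nonpositive, so the constraint with index \(j\) holds. For \(j=n\), the sum is \(\tau_n^n/n!\), a constant multiple of \(\tau^N\). ∎

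The following instance of (OCTCC) will show that the orders in the next two sections are attained.

*Example 5.1* In the system just constructed, put
\[
g_j(z):=p_j(T)\cdot(z-\bar x(T))\quad(j\in\mathcal K\setminus\{n\}),\qquad G(z):=H(z):=p_n(T)\cdot(z-\bar x(T)).
\]
Since \(G\ge0\) at all admissible endpoints, the feasible set is \(\mathcal F_\Omega\). Take \(f=0\), \(\sigma=1\), and \(x_d=\bar x\). Obtain \(u_d\) from \(\bar u\) by adding the indicator function of \(E_{k_0}\) to the component \(v_{k_0}\). Then
\[
\Phi(u)-\Phi(\bar u)=-\int_{E_{k_0}}v_{k_0}\,dt+\tfrac12\|x_u-\bar x\|_2^2+\tfrac12\|u-\bar u\|_2^2.\tag{21}
\]
By (19), \(\bar u\) is the unique global minimizer. By (20),
\[
\Phi'(\bar u)(u^\tau-\bar u)=-\tau,\qquad\Phi(u^\tau)-\Phi(\bar u)=-\tfrac\tau2+O(\tau^2).\tag{22}
\]
At the endpoint of \(u^\tau\), we have \(g\le0\) and \(G=H=c\tau^N\). The gradients \(p_j(T)\) are independent, so the terminal data even satisfy the constraint qualification (37) of [1].

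## 6 Necessary optimality conditions for (OCTCC)

For a feasible \(\bar u\), let \(I^{+0}\), \(I^{0+}\), and \(I^{00}\) be the sets of indices with \(G_i>0=H_i\), with \(G_i=0<H_i\), and with \(G_i=H_i=0\) at \(\bar x(T)\), respectively.

**Theorem 6.1** *Let \(\bar u\) be a regular local minimizer of (OCTCC) with respect to the \(L^2\)-norm.*

1. *For all large \(\Lambda\), the control \(\bar u\) is a local minimizer of \(\Phi+\Lambda\operatorname{res}^{1/N}\) on \(\mathcal U\).*
2. *There is \(c\) such that, for every \(\varepsilon\in(0,1]\), there exist \(p\in H^1(0,T)^n\), \(\rho\in L^\infty(0,T)^q\), and vectors \(\lambda,\mu,\nu\) which satisfy (1) and*
\[
\begin{aligned}
-\dot p&=A^\top p+C^\top\rho+\bar x-x_d,\\
p(T)&=\nabla f(\bar x(T))+\nabla g^\top\lambda-\nabla G^\top\mu-\nabla H^\top\nu,\\
0&=\sigma(\bar u-u_d)+B^\top p+D^\top\rho,\qquad\rho\ge0,\\
\lambda&\ge0,\quad\lambda\cdot g(\bar x(T))=0,\quad\mu_{I^{+0}}=0,\quad\nu_{I^{0+}}=0,
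\end{aligned}\tag{23}
\]
*as well as*
\[
\int_0^T\rho\cdot\bar s\,dt\le\varepsilon,\qquad|(\lambda,\mu,\nu)|\le c\,\varepsilon^{1-N}.\tag{24}
\]

*For every \(n\ge2\), neither exponent can be improved in Example 5.1.*

Conditions (1) and (23), together with \(\rho\cdot\bar s=0\), form the M-stationarity system of [1]. Thus, only this last equation is relaxed.

*Proof* The \(L^1\)- and \(L^2\)-topologies agree on \(\mathcal U\). Assertion 1 therefore follows from Corollary 4.1 and the Lipschitz continuity of \(\Phi\).

For assertion 2, fix \(\beta\subseteq I^{00}\). Let \(\Omega_\beta\) be defined by those inequalities \(g_i\le0\) which are active at \(\bar x(T)\), together with
\[
\begin{aligned}
G_i&=0\quad(i\in I^{0+}),&G_i&=0\le H_i\quad(i\in\beta),\\
H_i&=0\quad(i\in I^{+0}),&H_i&=0\le G_i\quad(i\in I^{00}\setminus\beta).
\end{aligned}
\]
Writing each equation as two inequalities, we obtain \(\Omega_\beta=\{z\mid P_\beta(z-\bar x(T))\le0\}\). Denote the residual by \(r_\beta\). Points of \(\Omega_\beta\) close to \(\bar x(T)\) satisfy all terminal constraints of (OCTCC). By convexity and local optimality,
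\[
\ell(u):=\Phi'(\bar u)(u-\bar u)\ge0\qquad\text{on }\mathcal F_{\Omega_\beta}.
\]
Theorem 4.1 gives \(\ell(u)\ge-c\,r_\beta(u)^{1/N}\) for admissible \(u\) near \(\bar u\). Applying this to \(\bar u+\vartheta(u-\bar u)\), with a fixed small \(\vartheta>0\), extends it to all of \(\mathcal U\). Since \(c\,a^{1/N}\le\varepsilon+c^N\varepsilon^{1-N}a\) for \(a\ge0\), we have
\[
\ell(u)+\Lambda r_\beta(u)\ge-\varepsilon\quad\text{on }\mathcal U,\qquad\Lambda:=c^N\varepsilon^{1-N}.
\]

Now \(\Lambda r_\beta(u)\) is the maximum of \(y\cdot P_\beta(x_u(T)-\bar x(T))\) over all \(y\ge0\) with \(|y|\le\Lambda\). The pairs \((\ell(u),x_u(T))\), \(u\in\mathcal U\), form a compact convex set. By the minimax theorem, a single \(y\) works for all \(u\). Regrouping its entries gives \((\lambda,\mu,\nu)\), of norm at most \(c\Lambda\), with
\[
\ell(u)+(\nabla g^\top\lambda-\nabla G^\top\mu-\nabla H^\top\nu)\cdot(x_u(T)-\bar x(T))\ge-\varepsilon\quad\text{on }\mathcal U.\tag{25}
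\]
These multipliers satisfy the last line of (23). Moreover, \(\nu_i\ge0\) on \(\beta\) and \(\mu_i\ge0\) on \(I^{00}\setminus\beta\). By Harder's lemma, a convex combination over all \(\beta\) satisfies (1). It retains (25), the norm bound, and the last line of (23).

With these multipliers, solve the first two lines of (23) using the Lipschitz feedback
\[
\rho:=\varrho^\emptyset\big(\sigma(\bar u-u_d)+B^\top p\big).
\]
Then all of (23) holds. Integration by parts shows that the left-hand side of (25) equals \(\int\rho\cdot(s_u-\bar s)\,dt\). Lemma 3.4 gives \(\int\rho\cdot\bar s\,dt\le c\varepsilon\), and rescaling \(\varepsilon\) proves (24).

It remains to consider Example 5.1. By (22), assertion 1 fails there for every larger exponent. Furthermore, (23) and \(\int\rho\cdot\bar s\,dt\le\varepsilon\) imply (25), by the same integration by parts. Inserting \(u^\tau\) gives
\[
-\tau+c(|\mu|+|\nu|)\tau^N\ge-\varepsilon.
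\]
For small \(\varepsilon\) and \(\tau=2\varepsilon\), this forces \(|\mu|+|\nu|\ge c\varepsilon^{1-N}\). ∎

## 7 Convergence rates for Scholtes's relaxation scheme

For \(\alpha>0\), let (OCTCC(\(\alpha\))) be the problem obtained by replacing the last constraint of (OCTCC) with
\[
G_i(x(T))\,H_i(x(T))\le\alpha\qquad\text{for all }i.
\]
If \(\mathcal F\ne\emptyset\), both problems have global minimizers by weak compactness. Denote the optimal values of the original and the relaxed problem by \(\Phi_0\) and \(\Phi_\alpha\). Let \(\mathcal S\) be the set of global minimizers of (OCTCC).

**Theorem 7.1** *Let \(\mathcal F\ne\emptyset\), and let every element of \(\mathcal S\) be regular. Then, for all small \(\alpha>0\),*
\[
0\le\Phi_0-\Phi_\alpha\le c\,\alpha^{1/(2N)}.
\]
*If \(f\) is convex, every global minimizer \(u_\alpha\) of (OCTCC(\(\alpha\))) also satisfies*
\[
\operatorname{dist}_2(u_\alpha,\mathcal S)\le c\,\alpha^{1/(4N)}.
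\]
*For every \(n\ge2\), both orders are attained in Example 5.1.*

*Proof* Clearly, \(\Phi_\alpha\le\Phi_0\). It suffices to show that every sequence of minimizers \(u_\alpha\) with \(\alpha\to0\) has a subsequence along which the estimates hold with some constant.

Pass to a subsequence with \(u_\alpha\rightharpoonup\bar u\). The states converge uniformly, so \(\bar u\) is feasible. Lower semicontinuity gives \(\bar u\in\mathcal S\). At the endpoint of \(u_\alpha\), we have \(0\le\min\{G_i,H_i\}\le\sqrt\alpha\). Along a further subsequence, there is thus a fixed branch \(\Omega\) with \(r(u_\alpha)\le c\sqrt\alpha\), and \(\bar u\in\mathcal F_\Omega\).

Theorem 4.1 provides \(\hat u_\alpha\in\mathcal F_\Omega\) with \(\|\hat u_\alpha-u_\alpha\|_1\le c\alpha^{1/(2N)}\). Hence,
\[
\Phi_0\le\Phi(\hat u_\alpha)\le\Phi_\alpha+c\alpha^{1/(2N)}.
\]
If \(f\) is convex, strong convexity of \(\Phi\) and the inequality \(\Phi'(\bar u)(\hat u_\alpha-\bar u)\ge0\) yield
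\[
0\ge\Phi(u_\alpha)-\Phi(\bar u)\ge\Phi'(\bar u)(u_\alpha-\hat u_\alpha)+\tfrac\sigma2\|u_\alpha-\bar u\|_2^2.
\]
This proves the second estimate.

In Example 5.1, the control \(u^\tau\) is feasible for (OCTCC(\(\alpha\))) when \(\tau\) is a suitable constant multiple of \(\alpha^{1/(2N)}\). By (22), \(\Phi_0-\Phi_\alpha\ge\tau/3\) for small \(\alpha\). Let \(v\) be the component \(v_{k_0}\) of \(u_\alpha\). From (21) and (19),
\[
\int_{E_{k_0}}v\,dt\ge\frac\tau3,\qquad\int_{E_{k_0}}t^{k_0-1}v\,dt\le c\tau^{k_0}.
\]
Since \(k_0\ge2\), there is \(L\), independent of \(\alpha\), with \(\int_0^{L\tau}v\,dt\ge\tau/6\). The Cauchy–Schwarz inequality gives \(\|u_\alpha-\bar u\|_2^2\ge\tau/(36L)\). ∎

## 8 Limits of the error bound

Unlike Hoffman's constant, the constant in (11) cannot in general be chosen independently of \(b\).

*Example 8.1* Let \(T=1/2\), and consider
\[
\dot x_1=u_1,\quad\dot x_2=x_1,\quad\dot x_3=u_2,\qquad0\le u_1\le1+x_3,\quad|u_2|\le1.
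\]
All admissible controls are regular. For \(0<\tau<T\), the functional
\[
\tau x_1(T)-x_2(T)=\int_0^T(t-T+\tau)\,u_1(t)\,dt
\]
has a unique maximizer on \(\mathcal U\). It has \(u_2\equiv1\), while \(u_1=0\) before \(T-\tau\) and \(u_1=1+t\) afterwards. Prescribe the values \(x_1(T)\) and \(x_2(T)\) of this maximizer as terminal constraints. The zero control then has residual \(O(\tau)\), but its distance to the feasible set is at least \(T\).

We finally show that regularity cannot be replaced by the Mangasarian–Fromovitz condition. For the polytope \(U(t,z)\), that condition means that some point satisfies all inequalities strictly. Equivalently, the active rows of \(D\) are positively linearly independent at every point of the polytope.

**Theorem 8.1** *There is an instance of (OCTCC) satisfying Assumption 1.1, with \(n=5\) and constant \(\gamma\), which has the following properties for some \(\omega>0\).*

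1. *The Mangasarian–Fromovitz condition holds for \(U(t,x_u(t))\) for all \(t\) and all \(u\in\mathcal U\).*
2. *The feasible set consists of one control \(\bar u\). There are \(u^K\in\mathcal U\) with \(u^K\to\bar u\) in \(L^1\), \(0<\operatorname{res}(u^K)\to0\), and*
\[
\|u^K-\bar u\|_1\ge c\,|\log\operatorname{res}(u^K)|^{-\omega}.
\]
3. *For small \(\alpha>0\), we have \(\Phi_0-\Phi_\alpha\ge c\,|\log\alpha|^{-\omega}\).*

*Proof* We force a control to switch infinitely often, using the \(L^1\)-version of Fuller's problem [7,12]. Each switch will allow a perturbation to be squared.

For \(\kappa>1\), let \(\chi:=(-1)^k\) on \((\kappa^{2k},\kappa^{2k+2})\), \(k\in\mathbb Z\). Let \(\bar y\) solve \(\ddot{\bar y}=\chi\) with zero initial data. Appendix B shows that, for a suitable \(\kappa\), there is \(\psi\in W^{2,\infty}(0,1)\) with
\[
\operatorname{sign}\psi=\chi,\qquad\ddot\psi=-\operatorname{sign}\bar y\qquad\text{a.e.}\tag{26}
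\]
Take \(T=1\), the state \((y,\dot y,a_1,a_2,a_3)\), and the dynamics
\[
\ddot y=u_1,\qquad\dot a_1=u_2,\qquad\dot a_2=u_3,\qquad\dot a_3=u_4.
\]
The mixed constraints, which amount to finitely many affine inequalities, are
\[
\begin{gathered}
|u_1|\le1,\qquad|y|+\max\{0,-a_1,-a_2\}\le u_4\le L,\\
a_2-\tfrac12(1+u_1)\le u_2\le a_2+1,\qquad a_1-\tfrac12(1-u_1)\le u_3\le a_1+1.
\end{gathered}
\]
The states \(y,a_1,a_2\) are bounded independently of \(L\). For large \(L\), the control value \((0,a_2,a_1,L-1)\) satisfies all inequalities strictly. This proves assertion 1.

The terminal constraints are
\[
y(1)=\bar y(1),\qquad\dot y(1)=\dot{\bar y}(1),\qquad a_3(1)\le\int_0^1|\bar y|\,dt,
\]
together with the complementarity constraint for \(G=H:=a_1+a_2\). The control \(\bar u:=(\chi,0,0,|\bar y|)\) is feasible. For any feasible control, (26) and two integrations by parts give
\[
\int_0^1(|y|-|\bar y|)\,dt\ge-\int_0^1\ddot\psi\,(y-\bar y)\,dt=\int_0^1(|\psi|-\psi u_1)\,dt\ge0.
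\]
The bound on \(a_3(1)\) therefore forces \(u_1=\chi\), \(u_4=|\bar y|\), and \(a_1,a_2\ge0\).

Consider the intervals \(E_k:=[\kappa^{-2k},\kappa^{-2k+2}]\), \(k\ge1\). Where \(\chi=-1\), the lower bounds read \(\dot a_1\ge a_2\) and \(\dot a_2\ge a_1-1\). There, we call \(a_1\) the *receiving* variable and \(a_2\) the *draining* variable. Where \(\chi=1\), the roles are exchanged.

If \((a_1,a_2)\ne0\) at some time in \(E_k\), the receiving variable is positive at the end of \(E_k\). Repeating this argument finitely often gives \(a_1(1)+a_2(1)>0\), which is infeasible. Thus, \(\mathcal F=\{\bar u\}\).

To define \(u^K\), keep \(u_1=\chi\) and \(u_4=|\bar y|\), and let \(a_1=a_2=0\) before \(E_K\). On \(E_K\), raise the receiving variable at rate \(1/2\) and keep the other at zero. The final value is
\[
h_K:=\tfrac12(\kappa^2-1)\kappa^{-2K}\le\tfrac12.
\]
On each later interval \(E_k\), \(k<K\), the draining variable starts at \(h_{k+1}\). Lower it to zero at rate \(1/2\), while the derivative of the receiving variable equals the draining variable. Afterwards, hold both constant. The draining takes the time \(2h_{k+1}\le2h_K\), which fits into \(E_k\), and the receiving variable reaches
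\[
h_k=h_{k+1}^2.
\]
Both variables stay in \([0,1/2]\), and all mixed constraints hold. The only violated terminal condition is \(a_1(1)+a_2(1)=0\). With \(\Sigma:=h_1+\dots+h_K\le2h_K\), we obtain
\[
\operatorname{res}(u^K)=h_1\le2^{-2^{K-1}},\qquad h_K\le\|u^K-\bar u\|_1\le2\Sigma.
\]
This proves assertion 2 with \(\omega:=2\log_2\kappa\).

Finally, take \(f=0\), \(\sigma=1\), \(x_d=\bar x\), and \(u_d=\bar u+(0,\mathbf 1_{\{\chi=-1\}},\mathbf 1_{\{\chi=1\}},0)\). Then \(\Phi'(\bar u)(u^K-\bar u)=-\Sigma\). We also have \(\|u^K-\bar u\|_2^2\le\Sigma\) and \(\|x_{u^K}-\bar x\|_2^2\le2h_K^2\). Hence, \(\Phi(u^K)\le\Phi_0-h_K/4\) for large \(K\). For the least \(K\) with \(2^{-2^K}\le\alpha\), the control \(u^K\) is feasible for (OCTCC(\(\alpha\))), and \(h_K\ge c|\log\alpha|^{-\omega}\). This proves assertion 3. ∎

## A Proof of Lemma 2.1

Restriction to line segments shows that \(\Psi\) is Lipschitz continuous. By compactness, time translation, and time reversal, it suffices to find one cone containing \(p(t)\) for all small \(t\ge0\).

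Consider the Picard iterates
\[
\pi_0\equiv p(0),\qquad\pi_{k+1}(t):=p(0)+\int_0^t\Psi(\pi_k(s))\,ds.
\]
They satisfy \(p(t)-\pi_k(t)=O(t^{k+1})\). A polynomial curve stays in a single cone for small \(t\ge0\), since the cones are defined by finitely many linear inequalities. By induction, each \(\pi_k\) is polynomial, and lies in one cone, on some interval \([0,\varepsilon_k]\).

Some cone \(K\) occurs for infinitely many \(k\). Let \(\Psi(z)=Mz\) on \(K\). For these \(k\), we have \(\Psi(p(t))-Mp(t)=O(t^{k+1})\). It follows that \(p(t)-\exp(tM)p(0)=O(t^{k+1})\), and hence
\[
\operatorname{dist}(\exp(tM)p(0),K)=O(t^{k+1}).
\]
Let \(a\cdot z\ge0\) be one of the inequalities defining \(K\). The function \(a\cdot\exp(tM)p(0)\) is analytic, and its negative part vanishes to infinite order as \(t\searrow0\). It is therefore nonnegative for small \(t\ge0\). Thus, \(\exp(tM)p(0)\) stays in \(K\) for small \(t\ge0\) and solves the differential equation there. By uniqueness, it equals \(p(t)\). ∎

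## B A self-similar chattering arc

We verify (26). From \(\chi(\kappa^2t)=-\chi(t)\), we obtain \(\bar y(\kappa^2t)=-\kappa^4\bar y(t)\). Since \(\ddot{\bar y}=1\) on \((1,\kappa^2)\), this relation and its derivative at \(t=1\) give
\[
\dot{\bar y}(1)=-\frac{\kappa^2-1}{\kappa^2+1},\qquad\bar y(1)=-\frac{(\kappa^2-1)^3}{2(\kappa^2+1)(\kappa^4+1)}.
\]
Consequently,
\[
\frac{\bar y(\kappa)}{(\kappa-1)^2}=\frac12-\frac{\kappa+1}{\kappa^2+1}-\frac{(\kappa-1)(\kappa+1)^3}{2(\kappa^2+1)(\kappa^4+1)}.
\]
The right-hand side tends to \(-1/2\) as \(\kappa\searrow1\) and to \(1/2\) as \(\kappa\to\infty\). Choose \(\kappa\) with \(\bar y(\kappa)=0\).

On \([1,\kappa^2]\), the function \(\bar y\) is strictly convex, negative at the left end, and positive at the right end. Its only zero there is \(\kappa\). By self-similarity, \(\operatorname{sign}\bar y(t)=-\chi(\kappa t)\) for almost all \(t>0\). The function \(\psi(t):=\kappa^{-2}\bar y(\kappa t)\) then satisfies
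\[
\ddot\psi(t)=\chi(\kappa t)=-\operatorname{sign}\bar y(t),\qquad\operatorname{sign}\psi(t)=-\chi(\kappa^2t)=\chi(t)
\]
almost everywhere. This is (26). ∎
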